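# MAP Estimation with Denoisers: One Call Is Optimal Until the Budget Is of the Order of the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Plug-and-Play methods call an MMSE denoiser where MAP estimation requires the proximal operator of the negative log-prior. For log-concave priors, Pesme et al. (2025) showed that iterating denoisers removes this discrepancy, at a rate governed by the third derivative of the log-prior. We determine the worst-case cost of removing it. In dimension $d$, a single denoiser call lands within $\sqrt{\tau d}$ of the proximal point with parameter $\tau$. We prove that this is optimal, including the leading constant, among all deterministic algorithms making $o(d)$ exact calls at arbitrary noise levels. The same holds for randomised algorithms making $o(d/\ln d)$ calls, even on smooth priors with known, polynomially bounded regularity constants. Conversely, using the denoiser as a mirror map reduces the error by any constant factor in $O(d)$ calls, for every log-concave density and with no regularity assumption. General MAP problems can be solved to high accuracy at an extra logarithmic cost.

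## 1 Introduction

Restoring an image from degraded measurements requires prior knowledge about clean images. Given a prior density $p$ on $\mathbb R^d$ and a data fidelity term $f$, the *Maximum a Posteriori* (MAP) estimate minimises

$$J(x)=f(x)-\ln p(x). \tag{MAP}$$

The basic case is denoising, where $f(x)=\|x-y\|^2/(2\tau)$. Its solution is the proximal point $x^\star=\operatorname{prox}_{-\tau\ln p}(y)$, on which splitting methods for general $f$ are built.

A learned prior is usually available only through its denoisers. Their ideal form is the minimum mean square error (MMSE) denoiser

$$D_\sigma(w)=\mathbb E[X\mid X+\sigma Z=w]=w+\sigma^2\nabla\ln p_\sigma(w),$$

where $X\sim p$, $Z\sim\mathcal N(0,I_d)$, and $p_\sigma$ is the density of $X+\sigma Z$. Plug-and-Play (PnP) methods (Venkatakrishnan et al., 2013) substitute a denoiser for the proximal operator. With $D_{\sqrt\tau}$, this replaces a posterior mode by a posterior mean.

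Pesme et al. (2025) showed that denoisers can recover the mode itself. Suppose that $p$ is positive and log-concave, and that $\|\nabla^3\ln p\|_F\le M$. After $k$ calls, their MMSE Averaging iteration has error

$$\tilde O\Big(\frac{\|y-x^\star\|+\tau^2M\sqrt d}{k}\Big).$$

The smoothness constant of $\ln p$ does not appear, which suggests that denoisers make MAP estimation insensitive to conditioning. However, a non-Gaussian prior concentrated near a low-dimensional set can have a very large $M$. This leaves two questions. Is there a guarantee free of all regularity constants? And how many calls does it take to improve on the PnP substitution?

**Our contribution: the denoiser complexity of MAP estimation.** We answer both questions for log-concave priors.

> Let $\mathcal E_d(N)$ be the smallest error $\|\hat x-x^\star\|$ that a deterministic algorithm making $N\ge1$ exact denoiser calls can guarantee over all log-concave densities. As $d\to\infty$,
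> $$\frac{\mathcal E_d(N)}{\sqrt{\tau d}}\longrightarrow\begin{cases}1&\text{if }N/d\to0,\\0&\text{if }N/d\to\infty.\end{cases}$$
> In the first regime, the single call $D_{\sqrt\tau}(y)$ is asymptotically optimal.

This follows from Proposition 1 and Theorems 1 and 3. Our main technical result, Theorem 2, shows that the barrier persists, up to a factor $\ln d$ in the budget, for randomised algorithms and under the assumptions of Pesme et al. with polynomially bounded $M$. Theorem 4 treats general data fidelity terms.

## 2 Related Works

MMSE denoisers are proximal operators of a function other than the negative log-prior (Gribonval, 2011). Several works since Pesme et al. (2025) study annealed denoiser iterations. Lagier et al. (2026) prove convergence of a single-loop scheme to a MAP estimate, still assuming a bounded third derivative. Hurault (2026) proves stationarity without convexity, for an objective attached to a positive terminal noise level. Vert et al. (2026) stop the iteration early, because convergence with learned denoisers produces cartoon-like images. We are not aware of an earlier lower bound for computing the proximal point of a log-concave prior from denoisers, or of a convergence rate that is uniform over such priors.

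The same oracle has been studied for sampling. Xun and Price (2026) prove a $\tilde\Omega(\sqrt d)$ lower bound with approximate scores, and Chen et al. (2026) give a matching sampler. Liu (2026) studies smoothed-score queries through their connection with resolvents, with a converse in a finite-bit model. Our lower bounds concern optimisation and allow exact, real-valued answers.

Our proofs use several classical ideas. The span argument and the maximum of coordinates in the lower bounds come from Nemirovski and Yudin (1983). The log-Laplace transform as an optimisation geometry appears in the entropic barrier of Bubeck and Eldan (2015) and in continuous exponential weights (van der Hoeven et al., 2018). Subgradient steps measured in a local norm appear in Nesterov (2011). Our calibration step adapts Betke and Henk (1993). Section 4 uses the centre of gravity method with the certificates of Nemirovski, Onn and Rothblum (2010).

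## 3 Main Result: A Threshold at $\Theta(d)$ Denoiser Calls

We first state what one call achieves. We then show that a sublinear number of calls achieves no more, and that a linear number does.

### 3.1 The Oracle Model and the One-Call Baseline

Let $\mathcal P_d$ be the set of upper semicontinuous log-concave probability densities on $\mathbb R^d$. They need not be smooth or positive everywhere.

An *$N$-call algorithm* knows $d$, $y$ and $\tau$. It adaptively chooses $N$ pairs $(w,\sigma)\in\mathbb R^d\times(0,\infty)$, receives each $D_\sigma(w)$ exactly, and returns a point $\hat x$. Computation between calls is unrestricted. The change of variables $x\mapsto(x-y)/\sqrt\tau$ reduces every statement to $y=0$ and $\tau=1$, and we use these units in algorithms and proofs.

The following bound is standard (see, e.g., Durmus and Moulines, 2019).

**Proposition 1.** *For every $p\in\mathcal P_d$, $\|D_{\sqrt\tau}(y)-x^\star\|\le\sqrt{\tau d}$.*

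### 3.2 A Sublinear Number of Calls Does Not Help

**Theorem 1 (Deterministic algorithms).** *Let $N\le d-4$. For every deterministic $N$-call algorithm there is $p\in\mathcal P_d$ such that*
$$\|\hat x-x^\star\|\ge\sqrt\tau\,\big(\sqrt{d-N}-2\big).$$

The mechanism is a volume effect. Write $x=(u,z)$ with $z\in\mathbb R^m$, and take a prior proportional to $e^{-W(u)}$ on a thin set $\{\|z\|\le\eta\,r(u)\}$. Its proximal point is determined by $W$. Denoisers with $\sigma\gg\eta$ essentially see the marginal of $u$, whose potential is $W-m\ln r$. When $m\approx d$, the second term can conceal a displacement of the mode by $\sqrt d$.

In Theorem 1, the thickness $\eta$ is chosen after the noise levels. One might therefore hope to escape by randomising, or by knowing the regularity of the prior and querying below its finest scale. Neither suffices.

**Theorem 2 (Randomised algorithms, regular priors).** *There is an absolute constant $C$ with the following property. For every $\varepsilon\in(0,1)$ there are $c>0$ and $d_0$ such that, if $d\ge d_0$ and $N\le c\,d/\ln d$, every randomised $N$-call algorithm satisfies*

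$$\mathbb P\Big(\|\hat x-x^\star\|\ge(1-\varepsilon)\sqrt{\tau d}\Big)\ge1-\varepsilon \tag{1}$$

*on some positive $C^\infty$ prior with*

$$\frac1{2d}I_d\preceq-\tau\nabla^2\ln p\preceq d^CI_d,\qquad \tau^{3/2}\|\nabla^3\ln p\|_F\le d^C. \tag{2}$$

*This remains true if calls to the exact score $\nabla\ln p$ are also allowed.*

**Sketch of proof.** We hide a maximum of affine functions of $u$ in the core of a thin tube (Appendix C). A query at a large noise level gives the core exponentially small weight. A query at a small noise level is localised in $u$, and uncovers at most two new affine pieces on average.

This is not yet a lower bound, because an exact answer could reveal the whole instance in its remote digits. We therefore add a small Gaussian perturbation to the density, built from differential operators of order $O(N)$. A polynomial interpolation argument shows that, on any $N$ queries, a tiny shift of this perturbation reproduces the effect of the undiscovered pieces *exactly*. Such a shift is statistically undetectable.

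**Comparison with MMSE Averaging.** The priors in Theorem 2 satisfy both assumptions that Pesme et al. make on $p$. Their dependence on $M$ therefore cannot be removed, or made polylogarithmic, without paying a nearly linear number of calls. This applies to every choice of schedule, momentum or noise injection.

**Comparison with posterior sampling.** A product of Gaussian kernels is a Gaussian kernel, so each smoothed score of the denoising posterior costs one denoiser call. The sampler of Chen et al. (2026) thus draws from a slightly smoothed version of this posterior in $\tilde O(\sqrt d)$ calls. Locating its mode needs $\tilde\Omega(d)$ calls, although it is strongly log-concave.

**Extension to trained denoisers.** Training controls the score error only on average over noisy data. Under such a guarantee, the barrier holds for any budget.

**Corollary 1.** *For every $\varepsilon\in(0,1)$ there is $c>0$ such that, for all large $d$, some $p^0\in\mathcal P_d$ has the following property. For every randomised estimate $\hat x$ computed from full knowledge of $p^0$, there is a prior $p$ satisfying (1), (2) and*
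$$\sup_{\sigma>0}\ \tau\,\mathbb E_{p_\sigma}\|\nabla\ln p^0_\sigma-\nabla\ln p_\sigma\|^2\le e^{-cd}.$$

### 3.3 A Linear Number of Calls Suffices

The map $D_1$ is the gradient of the log-Laplace transform of the posterior. It can therefore serve as a mirror map adapted to the unknown geometry of the prior. We use it to minimise the smoothed objective $F_\sigma=\frac12\|\cdot\|^2-\ln p_\sigma$ for one small $\sigma$. The unit-noise denoiser of $p_\sigma$ and the gradient of $F_\sigma$ each cost one call:

$$\bar D(\theta)=\frac{\sigma^2\theta+D_{\sqrt{1+\sigma^2}}(\theta)}{1+\sigma^2},\qquad \nabla F_\sigma(x)=x+\frac{x-D_\sigma(x)}{\sigma^2}.$$

**Algorithm 1 (Denoiser Mirror Descent).** Given $\varepsilon\in(0,1)$, set $\alpha=\varepsilon^2/263$ and $K=\lceil d\alpha^{-2}\ln(1/\alpha)\rceil$.

1. Select $\sigma$ using $2d+1$ calls (Lemmas 4 and 5, with $B=0$ and $\gamma=\alpha$). Set $\theta_0=0$.
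2. For $k=0,\dots,K-1$:
   - set $x_k=\bar D(\theta_k)$ and $G_k=\nabla F_\sigma(x_k)$, and return $x_k$ if $G_k=0$;
   - set $v_k=G_k/\|G_k\|$ and $\hat s_k=\big(8\langle v_k,\bar D(\theta_k+v_k/4)-x_k\rangle\big)^{1/2}$;
   - set $\omega_k=1/(\hat s_k\|G_k\|)$ and $\theta_{k+1}=\theta_k-\alpha\omega_kG_k$.
3. Return $\hat x=\sum_k\omega_kx_k/\sum_k\omega_k$.

**Theorem 3 (A rate uniform over log-concave priors).** *For every $p\in\mathcal P_d$, Algorithm 1 makes $O(d\,\varepsilon^{-4}\ln(2/\varepsilon))$ calls and returns $\hat x$ with $\|\hat x-x^\star\|\le\varepsilon\sqrt{\tau d}$. The implied constant is absolute.*

**No problem-dependent constants.** Neither the algorithm nor the bound involves a smoothness constant, a third derivative or the distance $\|y-x^\star\|$. For example, when $p$ is uniform on an arbitrary convex body, the algorithm approximates the Euclidean projection onto that body.

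**Sketch of proof.** A log-concave law has mean potential within $d$ of the minimum. We deduce that, in the local norm of the mirror map, the gradient at a denoiser output is at most a constant times $d$ plus the current optimality gap. A dilation argument gives a near-minimiser at mirror distance $O(d\ln(1/\alpha))$ from the start. These two estimates replace the Lipschitz constant and the diameter in the analysis of mirror descent (Appendix A).

## 4 From the Proximal Operator to General MAP Estimation

Let $f$ be a known convex function with $1/\tau$-Lipschitz gradient. Let $x_{\rm MAP}$ minimise $J$, with value $J^\star$. Suppose we know $B\ge0$ such that

$$\|x_{\rm MAP}-y-\tau\nabla f(x_{\rm MAP})\|\le B\sqrt\tau.$$

Since $\mathrm{Id}-\tau\nabla f$ is nonexpansive, it suffices that $B\sqrt\tau\ge\|x_{\rm MAP}-y\|+\tau\|\nabla f(y)\|$. For denoising one can take $B=0$.

**Theorem 4 (High accuracy).** *There is a deterministic algorithm which, for every $p\in\mathcal P_d$ and $\varepsilon\in(0,1)$, returns $\hat x$ with $J(\hat x)\le J^\star+\varepsilon$ after*
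$$O\Big(d\,\ln\frac{2d+B^2}{\varepsilon}\Big)$$
*calls. In particular, $O(d\ln(2d/\varepsilon))$ calls give the proximal point to within $\varepsilon\sqrt\tau$.*

**Comment on the bound.** The guarantee concerns the unsmoothed objective at the returned point, even when $J$ takes infinite values. By Theorem 1, the number of calls is optimal up to the logarithm.

**Sketch of proof.** The calibration calls produce a simplex on which $J$ is controlled, and a parallelepiped containing both the simplex and $x_{\rm MAP}$. Their volume ratio is bounded in terms of $d$ and $B$ alone. We run cutting planes on the smoothed objective and denoise the result once.

## 5 Conclusion

For log-concave priors, improving the worst-case error of the PnP substitution by a constant factor takes $\Theta(d)$ deterministic denoiser calls, and randomisation saves at most a factor $O(\ln d)$. With a linear budget, no regularity assumption is needed. With a much smaller one, any guarantee must use structure beyond log-concavity and polynomial conditioning, such as a moderate third derivative.

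These are worst-case statements, and our algorithms use exact denoisers at possibly very small noise levels. We do not know whether the logarithm in Theorem 2 can be removed, and we do not claim that the dependence on $\varepsilon$ in Theorem 3 is optimal.

---

**Organisation of the appendix.** Appendix A proves the upper bounds. Appendix B proves Theorem 1, and Appendix C proves Theorem 2 and Corollary 1. Throughout, $y=0$ and $\tau=1$. Other notation is local to each appendix.

## A Proofs of Proposition 1 and Theorems 3 and 4

### A.1 Preliminary results

We use the following published facts.

- Marginals and convolutions of log-concave densities are log-concave. A density with a 1-strongly convex potential has covariance at most $I_d$ (Brascamp and Lieb, 1976).
- A centred log-concave real variable $Y$ with variance $s^2$ satisfies $|\mathbb EY^3|\le2s^3$ (Bubeck and Eldan, 2015). Its density is at most $1/s$ (Lovász and Vempala, 2007, Lemma 5.5), so $\mathbb E|Y|\ge s/4$.
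- Each side of a hyperplane through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume (Grünbaum, 1960).

Write $F=\frac12\|\cdot\|^2-\ln p$ and $\Delta(x)=F(x)-F(x^\star)$. Let $\pi_\theta\propto e^{\langle\theta,\cdot\rangle-F}$ and $\Lambda(\theta)=\ln\mathbb E_{\pi_0}e^{\langle\theta,X\rangle}$. The mean of $\pi_\theta$ is $\nabla\Lambda(\theta)=D_1(\theta)$.

**Lemma 1 (Dilation).** *Let $U$ be closed and 1-strongly convex, and let $X$ have density proportional to $e^{-U}$.*

1. *$U(\mathbb EX)\le\mathbb EU(X)\le\min U+d$.*
2. *$\mathbb E\|X-\arg\min U\|^2\le d$.*
3. *For all $a,\theta\in\mathbb R^d$ and $s\in(0,1)$,*
$$\ln\mathbb Ee^{\langle\theta,X\rangle}\ge\langle\theta,(1-s)a+s\mathbb EX\rangle-d\ln(1/s)-(1-s)(U(a)-\min U).$$

*Proof.* Put $X_s=(1-s)a+sX$. A change of variables and Jensen's inequality give
$$\ln\mathbb Ee^{\langle\theta,X\rangle}\ge d\ln s+\mathbb E\big[\langle\theta,X_s\rangle+U(X)-U(X_s)\big].$$
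By convexity, $U(X)-U(X_s)\ge(1-s)(U(X)-U(a))$, which proves item 3. Taking $\theta=0$ and $a=\arg\min U$, and letting $s\to1$, proves item 1. For this $a$, the convex function $U-\frac12\|\cdot-a\|^2$ is also minimised at $a$. Hence $U(X)-U(X_s)\ge\frac{1-s^2}2\|X-a\|^2$, and the same limit proves item 2. ∎

Item 2 with $U=F$ proves Proposition 1. The next lemma shows that one extra call measures a posterior variance.

**Lemma 2.** *Let $\|v\|=1$, $\psi(r)=\Lambda(\theta+rv)$ and $s^2=\operatorname{Var}_{\pi_\theta}\langle v,X\rangle$. Then $s^2/2\le\psi''(r)\le2s^2$ for $|r|\le1/(4s)$. Moreover,*
$$\hat s(\theta,v):=\big(8\langle v,D_1(\theta+v/4)-D_1(\theta)\rangle\big)^{1/2}\in[s,2s].$$

*Proof.* The third moment bound gives $|\psi'''|\le2(\psi'')^{3/2}$. So $(\psi'')^{-1/2}$ is 1-Lipschitz, and it equals $1/s$ at $0$. This proves the first claim. The second follows from $s\le1$ and $\hat s^2=8\int_0^{1/4}\psi''$. ∎

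### A.2 Analysis of the mirror descent iterates

**Lemma 3.** *For every $\sigma>0$, steps 2 and 3 of Algorithm 1 give $F_\sigma(\hat x)\le\min F_\sigma+130\alpha d$.*

*Proof.* We apply the notation above to the prior $p_\sigma$. Thus $F=F_\sigma$ is differentiable and $D_1=\bar D$. We may assume that no $G_k$ vanishes. Write $\Delta_k=\Delta(x_k)$.

*Bounding the gradient.* Let $X\sim\pi_{\theta_k}$, $U=F-\langle\theta_k,\cdot\rangle$ and $W=U(X)-\min U\ge0$. By Lemma 1, $\mathbb EW\le d$. We have
$$\langle G_k-\theta_k,X-x_k\rangle\le U(X)-U(x_k)\le W,$$
$$-\langle\theta_k,X-x_k\rangle=U(X)-U(x_k)-F(X)+F(x_k)\le W+\Delta_k.$$
Both left-hand sides are centred, and a centred variable satisfies $\mathbb E|Y|=2\mathbb EY_+$. Hence $\mathbb E|\langle G_k,X-x_k\rangle|\le4(d+\Delta_k)$. The standard deviation of $\langle G_k,X\rangle$ is then at most $16(d+\Delta_k)$, and Lemma 2 gives

$$1\le32\,\omega_k(d+\Delta_k). \tag{3}$$

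*Descent.* Let $u=(1-\alpha)\arg\min F+\alpha x_0$ and $\Phi_k=\Lambda(\theta_k)-\langle\theta_k,u\rangle$. Then $\Phi_0=0$, and Lemma 1 gives $\Delta(u)\le\alpha d$ and $\Phi_K\ge-d\ln(1/\alpha)\ge-K\alpha^2$. Step $k$ has length $\alpha/\hat s_k$, so Lemma 2 and convexity yield
$$\Phi_{k+1}\le\Phi_k-\alpha\omega_k\langle G_k,x_k-u\rangle+\alpha^2\le\Phi_k-\alpha\omega_k(\Delta_k-\alpha d)+\alpha^2.$$
Summing and using (3),
$$\sum_k\omega_k(\Delta_k-\alpha d)\le2\alpha K\le64\alpha\sum_k\omega_k(d+\Delta_k).$$
Since $64\alpha\le1/2$, the weighted average of the $\Delta_k$ is at most $130\alpha d$. Jensen's inequality concludes. ∎

### A.3 Selecting the noise level

**Lemma 4 (Calibration).** *With $2d+1$ calls one can compute a $d$-dimensional simplex $S$ on which $\Delta\le4d$, and parallelepipeds $(Q_A)_{A>0}$ with*
$$Q_A\supset\{x:2d+\Delta(x)\le A\},\qquad\operatorname{vol}Q_A\le(256Ad)^d\operatorname{vol}S.$$

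*Proof.* Let $z_0=D_1(0)$. For $i=1,\dots,d$, choose a unit vector $v_i$ orthogonal to all $z_j-z_0$ with $j<i$. Set $\vartheta_i=v_i/(4\hat s(0,v_i))$ and $z_i=D_1(\vartheta_i)$. By Lemma 2,
$$\tfrac1{128}\le\langle\vartheta_i,z_i-z_0\rangle\le\tfrac18,\qquad\Lambda(\pm\vartheta_i)\le\pm\langle\vartheta_i,z_0\rangle+\tfrac1{16}.$$
Comparing with item 3 of Lemma 1 at $s=1/2$ gives, for every $x$,
$$|\langle\vartheta_i,x-z_0\rangle|\le\tfrac18+2d\ln2+\Delta(x)\le2d+\Delta(x).$$
Item 1 gives $\Delta(z_0)\le d$ and $\Delta(z_i)\le d+\langle\vartheta_i,z_i-x^\star\rangle\le d+\frac18+2d$.

Take $S=\operatorname{conv}(z_0,\dots,z_d)$ and $Q_A=\{x:\max_i|\langle\vartheta_i,x-z_0\rangle|\le A\}$. The matrix $(\langle\vartheta_i,z_j-z_0\rangle)_{i,j\ge1}$ is triangular. So the map $x\mapsto(\langle\vartheta_i,x-z_0\rangle)_i$ is invertible and sends $S$ to a simplex of volume at least $128^{-d}/d!$. It sends $Q_A$ to a cube of volume $(2A)^d$. ∎

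In the setting of Section 4, put $H=6d+2B^2$, $Q=Q_H$ and $J_\sigma=f-\ln p_\sigma$. Let $S'$ be $S$ shrunk by a factor $1/2$ about its centroid $z$. Note that $S'\subset S\subset Q$.

**Lemma 5.** *Given $\gamma\in(0,1]$, one can compute, without further calls, $\sigma>0$ such that:*

1. *$\min_QJ_\sigma\le J^\star+\gamma$, and $J_\sigma\le J^\star+H+1$ on $S'$;*
2. *$J(D_\sigma(x))\le J_\sigma(x)+\gamma$ for $x\in Q$;*
3. *if $f=\frac12\|\cdot\|^2$, then $J_\sigma(x)\ge J^\star+\frac12\|x-x^\star\|^2-\gamma/2$ for all $x$.*

*Proof.* The function $\tilde f=f-\frac12\|\cdot\|^2$ is concave, and $-\nabla\tilde f(x_{\rm MAP})$ is a subgradient of $F$ at $x_{\rm MAP}$ of norm at most $B$. By strong convexity, $\|x_{\rm MAP}-x^\star\|\le B$ and $\Delta(x_{\rm MAP})\le B^2/2$, so $x_{\rm MAP}\in Q$. For $x\in S$ we have $\|x-x^\star\|\le\sqrt{8d}$, and hence
$$J(x)-J^\star\le4d+B(\sqrt{8d}+B)\le H.$$

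Let $r>0$ be the distance from $z$ to the boundary of $S$, and let $s=\gamma/(2H)$. Choose $\sigma>0$ with
$$\sigma^2\le\tfrac12,\qquad\sigma^2d\le\tfrac14\gamma s^2r^2,\qquad\sigma^2\max_Q\|\nabla f\|^2\le\gamma.$$

*Item 1.* Suppose that $J\le A$ on the ball of radius $sr$ about $x$. By convexity of $f$, symmetry of $Z$ and Markov's inequality,
$$e^{-J_\sigma(x)}\ge e^{-A}\,\mathbb E\big[e^{\sigma\langle\nabla f(x),Z\rangle}\mathbf 1_{\sigma\|Z\|\le sr}\big]\ge e^{-A}(1-\gamma/4).$$
Thus $J_\sigma(x)\le A+\gamma/2$. Apply this to $x=(1-s)x_{\rm MAP}+sz$ with $A=J^\star+\gamma/2$, and to $x\in S'$ with $A=J^\star+H$.

*Item 2.* Let $\pi$ be the law of $X$ given $X+\sigma Z=x$, with mean $x'=D_\sigma(x)$. Then
$$-\ln p_\sigma(x)=\mathbb E_\pi[-\ln p]+\mathrm{KL}\big(\pi\,\|\,\mathcal N(x,\sigma^2I)\big)\ge-\ln p(x')+\frac{\|x'-x\|^2}{2\sigma^2}.$$
Combining this with the 1-smoothness of $f$ gives $J(x')\le J_\sigma(x)+\sigma^2\|\nabla f(x)\|^2/(2(1-\sigma^2))$, which is at most $J_\sigma(x)+\gamma$ on $Q$.

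*Item 3.* Optimality of $x^\star$ gives $p(x)\le p(x^\star)e^{\langle x^\star,x-x^\star\rangle}$. Gaussian convolution multiplies the right-hand side by $e^{\sigma^2\|x^\star\|^2/2}\le e^{\gamma/2}$. Taking logarithms proves the claim. ∎

### A.4 Proofs of the theorems

*Proof of Theorem 3.* Lemma 3 and items 1 and 3 of Lemma 5, with $\gamma=\alpha$, give $\|\hat x-x^\star\|^2\le260\alpha d+3\alpha\le\varepsilon^2d$. The number of calls is at most $2d+1+3K$. ∎

*Proof of Theorem 4.* Apply Lemma 5 with $\gamma=\varepsilon/3$. Starting from $P_0=Q$, let $x_k$ be the centroid of $P_k$, compute $G_k=\nabla J_\sigma(x_k)$ with one call, and set
$$P_{k+1}=\{x\in P_k:\langle G_k,x_k-x\rangle\ge0\}.$$
If some $G_k=0$, return $D_\sigma(x_k)$, which suffices by Lemma 5. Otherwise $\operatorname{vol}P_K\le(1-1/e)^K\operatorname{vol}Q$.

Suppose that some $a\in Q$ has $\langle G_k,x_k-a\rangle>\gamma$ for all $k<K$. For $a'\in S'$, Lemma 5 gives
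$$\langle G_k,x_k-a'\rangle\ge J_\sigma(x_k)-J_\sigma(a')\ge-(H+2).$$
So $P_K$ contains $(1-s)a+sS'$ with $s=\gamma/(H+3)$, a set of volume $(s/2)^d\operatorname{vol}S$. By Lemma 4, this is impossible for a suitable $K=O(d\ln(H/\gamma))$.

For this $K$, linear programming duality provides computable convex weights $\lambda_k$ such that $\sum_k\lambda_k\langle G_k,x_k-a\rangle\le\gamma$ for all $a\in Q$. The point $\bar x=\sum_k\lambda_kx_k$ then satisfies $J_\sigma(\bar x)\le J^\star+2\gamma$, and $\hat x=D_\sigma(\bar x)$ satisfies $J(\hat x)\le J^\star+3\gamma$. The statement on the proximal point follows from strong convexity. ∎

## B Proof of Theorem 1

Run the algorithm on $\mathcal N(0,I_d)$, obtaining queries $(w_j,\sigma_j)$ and an output $\hat x$. Let $T$ be an $N$-dimensional subspace containing all the $w_j$. Suppose that a log-concave density $q$ on $T^\perp$ satisfies

$$\int x\,e^{-t\|x\|^2/2}q(x)\,dx=0\qquad\text{for all }t\in\{\sigma_1^{-2},\dots,\sigma_N^{-2}\}. \tag{4}$$

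Then the prior $\mathcal N(0,I_T)\otimes q$ gives the same answers, and hence the same output. We construct such a $q$ whose proximal point is far from $\hat x$.

Write $T^\perp=\mathbb R^n\times\mathbb R^m$ with $n+1=\lceil\sqrt{d-N}\,\rceil$. Let $\Sigma\subset\mathbb R^n$ be a centred regular simplex whose vertices $v_0,\dots,v_n$ have squared norm
$$\frac{mn}{n+1}\ge d-N-2\sqrt{d-N}\ge\big(\sqrt{d-N}-2\big)^2.$$
Since $\sum_iv_i=0$, we can label them so that $\langle\hat x,v_0\rangle\le0$. The barycentric coordinates on $\Sigma$ are $\lambda_i(u)=\frac1{n+1}+\langle v_i,u\rangle/m$. Define
$$W(u)=-m\sum_{i=1}^n\ln(1-\lambda_i(u)).$$
On $\Sigma$ we have $\nabla^2W\succeq m^{-1}\sum_{i\ge1}v_iv_i^\top\succ0$, and $\nabla W(v_0)=\sum_{i\ge1}v_i=-v_0$. So $v_0$ minimises $W+\frac12\|\cdot\|^2$.

For $\eta>0$ and a small $h\in C_c^\infty(\operatorname{int}\Sigma)$, set
$$q(u,z)\propto(1+h(u))\,e^{-W(u)}\,\mathbf 1\{u\in\Sigma,\ \|z\|\le\eta(1-\lambda_0(u))\}.$$
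The $z$-component of (4) vanishes by symmetry. The $u$-component reads $\int_\Sigma u\,(1+h)\,\omega_{t,\eta}\,du=0$, where
$$\omega_{t,\eta}(u)=e^{-t\|u\|^2/2}\prod_{i=0}^n(1-\lambda_i(u))^m\int_{\|\zeta\|\le1}e^{-t\eta^2(1-\lambda_0(u))^2\|\zeta\|^2/2}\,d\zeta.$$

This is a finite linear system in $h$ that depends continuously on $\eta\ge0$. At $\eta=0$ the weights are invariant under the symmetries of $\Sigma$, so $h=0$ is a solution. The functions $u_i\,\omega_{t,0}$, for $i\le n$ and distinct $t$, are linearly independent on $\operatorname{int}\Sigma$. We can therefore restrict $h$ to a finite-dimensional subspace of $C_c^\infty(\operatorname{int}\Sigma)$ on which the system is square and nonsingular at $\eta=0$. For small $\eta$ it has a solution $h_\eta$, and $h_\eta\to0$ in $C^2$ as $\eta\to0$.

For small $\eta>0$, the function $W-\ln(1+h_\eta)$ is convex and equals $W$ near $v_0$. The resulting prior lies in $\mathcal P_d$, and its proximal point is $(0,v_0,0)$. The distance from this point to $\hat x$ is at least $\|v_0\|$. ∎

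## C Proofs of Theorem 2 and Corollary 1

Fix $\delta\in(0,1/8]$, and let $d$ be large in terms of $\delta$. We assume $1\le N\le c_0\delta^2d/\ln d$ for a small absolute constant $c_0$. The letter $C$ denotes absolute constants that may change between occurrences.

### C.1 The hard priors

Write $x=(u,z)\in\mathbb R^n\times\mathbb R^m$, and set
$$n=\lfloor\delta d\rfloor,\quad m=d-n,\quad h=(1-\delta)m,\quad a=\sqrt{\delta nh},\quad\ell=h/a,\quad\eta=d^{-4},\quad\sigma_0=d^{-7}.$$
Note that $a\le\delta d$ and that $\ell$ stays bounded as $d\to\infty$.

The hidden parameter $b\in\mathbb R^n$ has independent coordinates. Each equals $0$ with probability $1-\delta$ and is otherwise uniform on $[h-1,h]$. Let $S=\{i:b_i>0\}$ and $g(u)=2a\operatorname{dist}(u,[0,\ell]^n)$. Define
$$V_0(x)=g(u)+\frac{m\|z\|}\eta,\qquad V_b(x)=\max\Big\{V_0(x),\ \max_{i\in S}(b_i-au_i)\Big\},\qquad\mu_b=e^{-V_b}.$$
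Each $V_b$ is convex and $d^6$-Lipschitz. Since $b_i-au_i\le h+g(u)/2$, we have $V_b=V_0$ outside the *core*
$$\mathcal H=\{\|u\|\le d,\ \|z\|\le(1-\delta)\eta\}.$$

To build the perturbation, let $\nu=e^{-V_0}\mathbf 1\{\|u\|\le4d,\ \eta\le\|z\|\le4d\}$, so that $\nu\le\mu_b$ for every $b$. Consider vectors $\xi=(\xi_{\alpha\beta})$ indexed by multi-indices with $|\alpha|\le2N$ and $|\beta|\le4N$. They have at most $(d+1)^{6N}$ entries. Define the linear functionals
$$\mu_b(\phi)=\int\phi\,\mu_b\,dx,\qquad\nu_\xi(\phi)=\sum_{\alpha,\beta}\xi_{\alpha\beta}\int x^\beta\,\partial^\alpha\phi\;\nu\,dx.$$
Let $\varphi$ be the density of $\mathcal N(0,\sigma_0^2I_d)$, and let $\kappa=d^{-C_0N}$ for a large absolute constant $C_0$. The prior is
$$p_{b,\xi}(x)\propto e^{-\|x\|^2/(2d)}\,(\mu_b+\kappa\nu_\xi)\big(\varphi(x-\cdot)\big).$$
We draw $\xi$ as a standard Gaussian vector independent of $b$. Call it *good* if $\|\xi\|_1\le d(d+1)^{6N}$. By Markov's inequality, this has probability at least $1-1/d$.

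**Lemma 6 (Regularity and location of the mode).** *For good $\xi$, the prior $p_{b,\xi}$ is positive and smooth and satisfies (2). Let $\bar x=(\ell\mathbf 1_S,0)$ and $\chi=|S|/(\delta n)$. If $\chi>0$, then*
$$\|\bar x\|^2=\chi h,\qquad\|x^\star-\bar x\|^2\le h(\chi-1)^2/\chi+6+\chi.$$

*Proof.* The ratio $\mu_b(x+\sigma_0Z)/\mu_b(x)$ lies between $e^{-\|Z\|/d}$ and $e^{\|Z\|/d}$. Hence $\mu_b/2\le\mu_b*\varphi\le2\mu_b$. The Hermite polynomial of index $\alpha$ has Gaussian $L^2$ norm $\sqrt{\alpha!}$, so Cauchy–Schwarz gives

$$\int|\partial^\alpha\varphi(x-x')|\,\mu_b(x')\,dx'\le2\sqrt{\alpha!}\,\sigma_0^{-|\alpha|}\mu_b(x). \tag{5}$$

The concave function $\ln(\mu_b*\varphi)$ therefore has derivatives of orders one to three bounded by $d^C$.

Let $r(x)=\kappa\nu_\xi(\varphi(x-\cdot))/(\mu_b*\varphi)(x)$. We have $\nu\le\mu_b$, and $|x^\beta|\le(4d)^{4N}$ on the support of $\nu$. By (5), $r$ and its partial derivatives up to order three are bounded by $\kappa d^{CN}$. We choose $C_0$ so that this is at most $d^{-5}$. Now (2) follows from
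$$\ln p_{b,\xi}=-\|x\|^2/(2d)+\ln(\mu_b*\varphi)+\ln(1+r)+\text{const}.$$

Up to an additive constant, the proximal objective is thus within $1$ of $V_b+\frac12(1+\frac1d)\|x\|^2$. We have $V_b(\bar x)=0$ and $\|\bar x\|^2=|S|\ell^2=\chi h$. Bounding the maximum over $S$ from below by the average gives, for every $x$,
$$V_b(x)+\tfrac12\|x\|^2\ge h-1-\frac a{|S|}\sum_{i\in S}u_i+\tfrac12\|u\|^2\ge h-1-\frac h{2\chi}.$$
So the optimality gap of $\bar x$ is at most $h(\chi-1)^2/(2\chi)+3+\chi/2$. Strong convexity concludes. ∎

**A linear oracle.** For $q=(\theta,t)$ and a functional $\mu$, define
$$K_q(x)=e^{\langle\theta,x\rangle-t\|x\|^2/2},\qquad\mathcal A_q(\mu)=\big(\mu(K_q),\ \mu(xK_q)\big)\in\mathbb R^{1+d}.$$
Call $q$ *admissible* if $0<t\le\sigma_0^{-2}$. Given a denoiser query $(w,\sigma)$, put $q'=(\theta',t')=(w/\sigma^2,\ \sigma^{-2}+1/d)$. Then $K_{q'}*\varphi=c(q')K_q$, where $c$ is an explicit positive function and $q=q'/(1+\sigma_0^2t')$ is admissible. Consequently,
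$$D_\sigma(w)=\nabla_{\theta'}\ln\big[c(q')\,(\mu_b+\kappa\nu_\xi)(K_q)\big]$$
is a known function of $\mathcal A_q(\mu_b+\kappa\nu_\xi)$. The same holds for $\nabla\ln p(w)$, with $q=\sigma_0^{-2}(w,1)$.

It therefore suffices to treat algorithms that choose admissible queries $q$ and receive $\mathcal A_q(\mu_b+\kappa\nu_\xi)$. This oracle is defined for every $\xi$, and we extend the algorithm arbitrarily to answers that no prior produces.

### C.2 Each query sees little of the core

Let $w(q)\in\mathbb R^n$ be the $u$-block of $\theta/t$. We say that $b$ and $b'$ *agree near $q$* if $V_b(u,z)=V_{b'}(u,z)$ whenever $\|u-w(q)\|\le d^{-2}$.

**Lemma 7.** *Let $q$ be admissible. If $t\le\eta^{-2}$, or if $b$ and $b'$ agree near $q$, then*
$$\rho(q):=\frac{\int K_q\,|\mu_b-\mu_{b'}|}{\int K_q\,\nu}\le\min\big\{30e^{-\delta^2m/2},\ e^{d^C-\|\theta\|}\big\}.$$

*Proof.* We have $|\mu_b-\mu_{b'}|\le e^{-V_0}\mathbf 1_{\mathcal H}$. In the case of agreement we may also restrict to $\|u-w\|>d^{-2}$, where $w=w(q)$. The resulting bound factorises as $\rho_u\rho_z$, with one ratio of integrals for each block, and $\rho_u\le1$.

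The spherical average of $z\mapsto e^{\langle\theta_z,z\rangle}$ is nondecreasing in the radius. Restrict the denominator of $\rho_z$ to $\eta\le\|z\|\le2\eta$, and let $\Gamma$ have the Gamma$(m,1)$ law. Chernoff's bound gives
$$\rho_z\le e^{2t\eta^2}\,\frac{\mathbb P(\Gamma\le(1-\delta)m)}{\mathbb P(m\le\Gamma\le2m)}\le4e^{2t\eta^2-\delta^2m/2}.$$
This proves the first bound when $t\le\eta^{-2}$.

Now let $t>\eta^{-2}=d^8$. Restrict the denominator of $\rho_u$ to the ball of radius $d^{-2}/2$ about the projection of $w$ onto $\{\|u\|\le2d\}$. On this ball $g\le d^2$. Whether or not $\|w\|\le2d$, the value of $\|u-w\|^2$ on this ball is smaller by at least $\frac34d^{-4}$ than at any point in the domain of the numerator. Hence
$$\rho_u\le(2d^3)^n\,e^{d^2}\,e^{-3t/(8d^4)}\le e^{-2t\eta^2},$$
and the first bound follows again.

For the second bound we may assume $\theta\ne0$. On $\mathcal H$ we have $\|x\|\le2d$, so $\langle\theta,x\rangle\le2d\|\theta\|$. The support of $\nu$ contains a unit ball centred within distance $2$ of $3d\,\theta/\|\theta\|$. On that ball, $\langle\theta,x\rangle\ge(2d+1)\|\theta\|$ and $V_0+t\|x\|^2/2\le d^C$. Comparing volumes proves the claim. ∎

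Use the first bound when $\|\theta\|$ is at most a large fixed power of $d$, and the second otherwise. This shows that for every constant $C_1$ there is a constant $C$ with

$$(d+\|q\|)^{C_1N}\rho(q)\le d^{CN}e^{-\delta^2m/2}. \tag{6}$$

### C.3 Masking the remaining information exactly

For a polynomial $P$, let $\|P\|_1$ be the sum of the absolute values of its coefficients. The next lemma requires neither separation nor boundedness of the nodes.

**Lemma 8 (Interpolation).** *Let $q_1,\dots,q_N\in\mathbb R^d$ and $G:\mathbb R^d\to\mathbb R$. Suppose that $G$ extends holomorphically to the complex ball of radius $2d^{-3}$ about each $q_i$, with modulus at most $\epsilon_i$ there. Then some real polynomial $P$ of degree at most $2N$ has the same value and gradient as $G$ at every $q_i$, and*
$$\|P\|_1\le\sum_i\epsilon_i\,(d+\|q_i\|)^{CN}.$$

*Proof.* We use Kergin interpolation (Kergin, 1980; Micchelli, 1980). For $H\in C^k(\mathbb R^d)$ and nodes $s_0,\dots,s_k$, the polynomial

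$$q\mapsto\sum_{l=0}^k\int_{\Sigma_l}\nabla^lH\Big(\sum_{j=0}^l\lambda_js_j\Big)[q-s_0,\dots,q-s_{l-1}]\,d\lambda \tag{7}$$

matches $H$ at every node and $\nabla H$ at every repeated node. Here $\Sigma_l$ is the standard $l$-simplex, with total mass $1/l!$.

Take the indicator of the cube of half-side $d^{-4}$ about $q_i$, and convolve it $2N+1$ times with the uniform density on $[-d^{-6},d^{-6}]^d$. The result $\zeta_i$ is $C^{2N}$, equals $1$ near $q_i$, and is supported within distance $d^{-3}$ of $q_i$. It satisfies $|\partial^\alpha\zeta_i|\le d^{6|\alpha|}$ for $|\alpha|\le2N$. The functions $\psi_i=\zeta_i\prod_{j<i}(1-\zeta_j)$ sum to $1$ near every node, and their derivatives up to order $2N$ are bounded by $d^{CN}$. It suffices to interpolate each $\psi_iG$ and add the results.

Fix $i$. Call $q_j$ *far* if $\|q_j\|>2(\|q_i\|+1)$, and *near* otherwise. Set
$$\Pi(q)=\prod_{j\text{ far}}\Big(1-\frac{q^\top q_j}{\|q_j\|^2}\Big)^2.$$
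Then $\|\Pi\|_1\le d^{CN}$, and $|\Pi|\ge4^{-N}$ on the complex ball about $q_i$. By Cauchy's estimates, $H=\psi_iG/\Pi$, extended by zero, has derivatives up to order $2N$ bounded by $\epsilon_id^{CN}$.

Let $P_i$ be the polynomial (7) for $H$, with each near node listed twice. The formula gives $\|P_i\|_1\le\epsilon_i(d+\|q_i\|)^{CN}$. The product $\Pi P_i$ has degree at most $2N$ and matches $\psi_iG$ to first order at the near nodes. At the far nodes, both functions vanish together with their gradients. ∎

**Lemma 9 (Exact masking).** *Suppose that $b$ and $b'$ agree near each of at most $N$ admissible queries $q_i=(\theta_i,t_i)$. Then there is a vector $v$ with $\|v\|\le d^{CN}e^{-\delta^2m/2}$ such that*
$$\mathcal A_{q_i}(\mu_b-\mu_{b'})=\mathcal A_{q_i}(\nu_v)\qquad\text{for all }i.$$

*Proof.* Since $N<m$, the $z$-space contains a unit vector $\mathbf e$ orthogonal to every $\theta_i$. Write $x_{\mathbf e}=\langle\mathbf e,x\rangle$. For $q\in\mathbf e^\perp\times\mathbb R\cong\mathbb R^d$, define
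$$G(q)=\frac{\int K_q\,(\mu_b-\mu_{b'})}{\int K_q\,x_{\mathbf e}^{4N}\,\nu}.$$

*Bounding $G$.* Let $\mathbb E_q$ denote expectation under the law proportional to $K_q\nu$. Take a unit vector $\mathbf e'\perp\mathbf e$ in the $z$-space. The rotation by the angle $\vartheta=1/(4d(1+\|\theta\|))$ in the plane of $\mathbf e$ and $\mathbf e'$ preserves $\nu$, and changes $K_q$ by a factor at most $3$ on its support. Also $\mathbb E_q[x_{\mathbf e}x_{\mathbf e'}]=0$ by reflection in $\mathbf e^\perp$. Therefore
$$\sin^2\!\vartheta\ \mathbb E_qx_{\mathbf e'}^2\le\mathbb E_q(x_{\mathbf e}\cos\vartheta+x_{\mathbf e'}\sin\vartheta)^2\le3\,\mathbb E_qx_{\mathbf e}^2.$$
Summing over an orthonormal basis and using $\|z\|\ge\eta$ gives $\mathbb E_qx_{\mathbf e}^2\ge\eta^2\sin^2\vartheta/(3m)$. By Jensen's inequality, $\mathbb E_qx_{\mathbf e}^{4N}\ge(d+\|q\|)^{-CN}$.

Both integrals defining $G$ are over $\|x\|\le6d$. There, $|K_q/K_{q_i}-1|\le1/2$ for all complex $q$ within $2d^{-3}$ of $q_i$. So $G$ is holomorphic on that ball, with modulus at most $3(d+\|q_i\|)^{CN}\rho(q_i)$. Lemma 8 and (6) give a polynomial $P(\theta,t)$ of degree at most $2N$ that matches $G$ to first order at the $q_i$, with $\|P\|_1\le d^{CN}e^{-\delta^2m/2}$.

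*Turning $P$ into a perturbation.* In an orthonormal basis containing $\mathbf e$, define
$$\mathsf T=-x_{\mathbf e}^{-1}\partial_{\mathbf e},\qquad\mathsf A_j=\partial_j+x_j\mathsf T,$$
where $j$ ranges over the other basis directions. For $\theta\perp\mathbf e$ we have $\mathsf TK_q=tK_q$ and $\mathsf A_jK_q=\theta_jK_q$.

By induction, a product of $l$ such operators is a linear combination of terms $x^\beta x_{\mathbf e}^{-k}\partial^\alpha$ with $|\alpha|\le l$ and $|\beta|\le k\le2l$. For $l\le2N$, the absolute values of its coefficients sum to at most $(CN)^l$. Fix any order of the factors in each monomial of $P$, and set
$$\mathsf L=x_{\mathbf e}^{4N}P(\mathsf A,\mathsf T).$$
This operator has order at most $2N$ and polynomial coefficients of degree at most $4N$. Let $v$ be its coefficient vector in the standard basis. The change of basis costs a factor $d^{CN}$, so $v$ satisfies the stated bound.

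For every $q\in\mathbf e^\perp\times\mathbb R$ we have $\mathsf LK_q=P(q)x_{\mathbf e}^{4N}K_q$, and therefore
$$(\nu_v-\mu_b+\mu_{b'})(K_q)=\big(P(q)-G(q)\big)\int K_q\,x_{\mathbf e}^{4N}\,\nu.$$
This vanishes at each $q_i$ together with its gradient in $\theta\in\mathbf e^\perp$. All components of $\mathcal A_{q_i}$ thus match, except possibly the one for $x_{\mathbf e}K_{q_i}$. That component is zero on both sides: the function is odd under reflection in $\mathbf e^\perp$, while $\mathsf L$, $\nu$, $\mu_b$ and $\mu_{b'}$ are invariant. ∎

### C.4 Proof of Theorem 2

**An index oracle.** Consider an oracle that maintains a set $R\subset S$, initially empty. On input $w\in\mathbb R^n$, if $R\ne S$, it computes $\lambda=\max_{i\in S\setminus R}(b_i-aw_i)$. It then adds to $R$ every $i\in S\setminus R$ with $b_i-aw_i\ge\lambda-1/n$, and reveals these pairs $(i,b_i)$.

Let $b^R$ equal $b$ on $R$ and $0$ elsewhere. Since $2ad^{-2}\le1/n$, every unrevealed affine piece is dominated by a revealed one on $\{\|u-w\|\le d^{-2}\}$. So after the input $w(q)$, and at all later times, $b$ and $b^R$ agree near $q$.

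Given the transcript of this oracle, the coordinates outside $R$ are independent. Each has its original law, conditioned on an event of the form $\{b_i=0\}\cup\{b_i<c_i\}$. This follows by induction, and it remains true for the other coordinates when we also condition on the next maximiser and on $\lambda$. Each unrevealed $b_i$ is therefore positive with conditional probability at most $\delta$, and its conditional density on $(0,\infty)$ is at most $\delta/(1-\delta)\le1$. Besides the maximiser, a call thus reveals at most one index in expectation. After $N$ calls, $\mathbb E|R|\le2N$.

**The index oracle does not locate $\bar x$.** Let $\hat x=(\hat u,\hat z)$ be computed from $N$ calls to the index oracle and independent randomness. Let $\omega$ be the unit vector in the direction of the positive part $\hat u_+$, or $\omega=0$ if $\hat u_+=0$. The conditional mean of $\mathbf 1_S$ has squared norm at most $|R|+\delta^2n$. Since $2N\le\delta^2n$ for large $d$,
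$$\mathbb E\langle\omega,\ell\mathbf 1_S\rangle\le\ell\sqrt{2N+\delta^2n}\le\sqrt{2\delta h}.$$
The inner product is nonnegative. By Markov's inequality, with probability at least $1-\sqrt2\,\delta^{1/4}$,

$$\|\hat x-\bar x\|^2\ge\|\hat u_+-\ell\mathbf 1_S\|^2\ge\chi h-\langle\omega,\ell\mathbf 1_S\rangle^2\ge(\chi-\sqrt\delta)\,h. \tag{8}$$

**Simulating the exact oracle.** On query $q$, a simulator first sends $w(q)$ to the index oracle. It then draws a standard Gaussian vector $\xi'$, conditioned on $\mu_{b^R}+\kappa\nu_{\xi'}$ reproducing all previous answers. It returns $\mathcal A_q(\mu_{b^R}+\kappa\nu_{\xi'})$. If the constraints are inconsistent, it answers arbitrarily.

Fix $b$, the algorithm's random seed and a history of true answers. These answers are adaptively chosen affine measurements of $\xi$. So the conditional law of $\xi$ is the standard Gaussian conditioned on an affine subspace $\Xi$. Lemma 9, applied to $b$, $b^R$ and all queries up to the current one, gives a vector $v$ such that
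$$\mathcal A_{q_i}(\mu_{b^R}+\kappa\nu_{\xi'})=\mathcal A_{q_i}(\mu_b+\kappa\nu_{\xi'-v/\kappa})\qquad\text{for all }i\text{ and all }\xi'.$$
On this history, the simulator therefore conditions on $\Xi+v/\kappa$. The vectors $\xi$ and $\xi'-v/\kappa$ are Gaussian on $\Xi$, with identity covariance along $\Xi$ and with means at most $\|v\|/\kappa$ apart. The next true and simulated answers can thus be coupled to coincide except with probability $\|v\|/\kappa$.

Over $N$ queries, the laws of $(b,\hat x)$ in the true and simulated runs differ in total variation by at most
$$N\,d^{(C+C_0)N}e^{-\delta^2m/2}=o(1),$$
provided $c_0$ is small enough.

**Conclusion.** In the true run, (8) holds with probability at least $1-\sqrt2\,\delta^{1/4}-o(1)$. Moreover, $\chi\to1$ in probability, $\xi$ is good with probability $1-o(1)$, and $h\ge(1-\delta)^2d$. Choose $\delta$ small in terms of $\varepsilon$, and then $d$ large. By Lemma 6, with probability at least $1-\varepsilon$, the vector $\xi$ is good and $\|\hat x-x^\star\|\ge(1-\varepsilon)\sqrt d$. By averaging, some fixed pair $(b,\xi)$ with good $\xi$ satisfies (1). ∎

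### C.5 Proof of Corollary 1

Take $p^0=p_{0,0}$. An estimate computed from $p^0$ is independent of $b$, so (8) applies to it. With Lemma 6, this gives some $b$ for which $p=p_{b,0}$ satisfies (1) and (2).

Let $\tilde p\le\tilde p^0$ be the unnormalised densities from Appendix C.1. Their total masses are the same multiple of $\mu_b(K_q)$ and $\mu_0(K_q)$, for some $q=(0,t)$ with $0<t\le1$. Lemma 7 and $\nu\le\mu_b$ give
$$\frac{\int\tilde p^0}{\int\tilde p}-1\le30e^{-\delta^2m/2}.$$

Let $\psi=\ln(\tilde p^0_\sigma/\tilde p_\sigma)\ge0$. The matrix $-\nabla^2\ln p_\sigma$ is the posterior mean of $-\nabla^2\ln p$ minus the posterior covariance of $\nabla\ln p$, so it is at most $d^CI_d$. Since $p^0_\sigma$ is log-concave, $\nabla^2\psi\preceq d^CI_d$. A nonnegative function with this Hessian bound satisfies $\|\nabla\psi\|^2\le2d^C\psi$. Hence, for every $\sigma>0$,
$$\mathbb E_{p_\sigma}\|\nabla\psi\|^2\le2d^C\,\mathbb E_{p_\sigma}\big[e^\psi-1\big]\le60\,d^Ce^{-\delta^2m/2}\le e^{-\delta^2d/4}.\qquad∎$$
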